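\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}

\title[Community Detection with Adaptive Queries]{Community Detection with Adaptive Queries: Subsampling is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sketching methods for community detection work on the subgraph induced by a random set of vertices. Could an algorithm read less of the network by choosing each query in the light of earlier answers? We show that it cannot, even by a constant factor, for weak recovery in the stochastic block model with two communities, signal-to-noise ratio $s>1$ and diverging average degree. The threshold for adaptive algorithms is a fraction $1/s^2$ of the adjacency matrix, and reading an induced subgraph is essentially the only way to attain it. This follows from an adaptive Kesten--Stigum bound: recovery is impossible while the graph of queried pairs has spectral radius at most $(1-\varepsilon)n/s$. The bound is tight for every query graph, so it gives the sharp threshold under any constraint on the queried pairs, including a budget on the number of vertices visited by a crawler.
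\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Large networks are costly to collect and to process. When their communities are pronounced, one hopes to find them after looking at a small part of the data. This paper determines how small that part can be, and how it should be chosen.

We work in the stochastic block model with two communities; see \cite{abbe} for a survey. The vertices $V=\{1,\dots,n\}$ receive independent uniform labels $x_v\in\{\pm1\}$. Given the labels, pairs are joined independently, with probability $p$ if their labels agree and $q<p$ otherwise. Let $A$ be the adjacency matrix and $\bar p=(p+q)/2$. We assume that
\begin{equation}\label{regime}
s:=\frac{n(p-q)^2}{4\bar p(1-\bar p)}\ \text{ is constant},\qquad \bar p\le\frac12,\qquad n\bar p\to\infty .
\end{equation}
Thus the average degree may grow arbitrarily slowly, or be of order $n$. An estimator $\hat x\in[-1,1]^n$ achieves \emph{weak recovery} if $\liminf \E|\langle\hat x,x\rangle|/n>0$. When the whole graph is available, the phase transition is known.

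\begin{theorem}[Kesten--Stigum threshold \cite{dam}]
Assume \eqref{regime}.
\begin{itemize}
\item (I) For $s<1$, no estimator achieves weak recovery.
\item (II) For $s>1$, some estimator does.
\end{itemize}
\end{theorem}

The same threshold holds for bounded degrees \cite{mns1,mns2,massoulie}, and a semidefinite program comes arbitrarily close to it when the degree is large \cite{ms}. To turn surplus signal into computational savings, Mixon and Xie \cite{mx} proposed the following scheme.
\begin{itemize}
\item (Step 1) Keep a random fraction $\gamma$ of the vertices.
\item (Step 2) Cluster the subgraph that they induce with a semidefinite program.
\item (Step 3) Label the other vertices by majority vote.
\end{itemize}
For $p=\alpha\frac{\log n}{n}$ and $q=\beta\frac{\log n}{n}$, Abdalla and Bandeira \cite{ab} proved that it recovers balanced communities exactly once $\gamma>2/(\sqrt\alpha-\sqrt\beta)^2$. In the regime \eqref{regime}, the induced subgraph has signal-to-noise ratio about $\gamma s$, so it becomes informative at $\gamma=1/s$.

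These thresholds concern one sketch, which is chosen without looking at the data. We compare it with all others. An \emph{adaptive algorithm} queries entries of $A$ one at a time, choosing each from the previous answers, and may use randomness and unlimited computation. It can crawl along edges, abandon unpromising vertices, or concentrate on those that agree with a tentative partition. Its \emph{query graph} consists of the pairs it has queried when it halts. Write $M$ for the adjacency matrix of this graph and $\|M\|$ for its operator norm. Our main result, Theorem \ref{main}, places the phase transition at
\begin{equation}\label{threshold}
\|M\|=\frac ns .
\end{equation}
Below this value every adaptive algorithm fails. Above it, every fixed query graph allows recovery in polynomial time. Hence adaptivity does not move the threshold, whatever constraint is put on $M$. For example, the critical fraction of pairs to be read, and the critical fraction of vertices whose neighbour lists are to be read, are respectively
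\begin{equation*}
\frac1{s^2}\qquad\text{and}\qquad \gamma_*(s)=\frac{s+1-\sqrt{(s-1)(s+3)}}{2s}.
\end{equation*}
Uniform subsampling of vertices attains both. Moreover, any algorithm that succeeds with nearly the least number of pairs has essentially read an induced subgraph.

For observations fixed in advance, spectral conditions of the form \eqref{threshold} are familiar from inhomogeneous spiked matrix models \cite{gkkz,bcsv}. Impossibility then follows from the second moment method \cite{pwbm} or from information percolation \cite{aboix,pw}. These arguments use the independence of the design and the noise, and much less was known without it. Yun and Prouti\`ere \cite{yp} bound the number of adaptive observations needed for a vanishing fraction of errors. Basu et al.\ \cite{basu} exhibit a query model in which adaptivity strictly helps exact recovery. In property testing, an adaptive tester can be replaced by one that reads an induced subgraph, at a quadratic cost \cite{gt}. For the related problem of estimating the maximum cut, He \cite{he} obtains a tight quartic bound for non-adaptive algorithms and a cubic lower bound for adaptive ones. To our knowledge, no sharp threshold for weak recovery by adaptive queries was known.

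The proof of impossibility alternates between two estimates. Section \ref{sec2} shows that a fourth moment of the Fourier coefficients of the posterior stays under control during $\kappa n^2$ adaptive queries, at the price of a constant factor in a parameter $t$. Section \ref{sec3} shows that, below \eqref{threshold}, this parameter can be restored to a fixed value. The losses therefore do not accumulate. The first estimate is modelled on the inductive proof of Bonami's inequality \cite{bonami}. The second borrows from Subag \cite{subag} the use of many nearly orthogonal replicas to pay for a union bound. The algorithm of Section \ref{sec4} is the self-avoiding path method of \cite{massoulie,mns2,hs}, adapted to an arbitrary query graph.

\section{A Fourth Moment Bound}\label{sec2}

In this section and the next, the algorithm is deterministic and never repeats a query. For a pair $e=\{u,v\}$ and $\sigma\in\{\pm1\}^n$, put $\sigma_e=\sigma_u\sigma_v$, and let
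\begin{equation*}
\theta=\frac{p-q}{p+q},\qquad \delta=\frac sn,\qquad \xi_e=\theta\,\frac{A_e-\bar p}{1-\bar p}.
\end{equation*}
Let $\PP$ be the law of the block model and $\PP_0$ the Erd\H{o}s--R\'enyi law with edge probability $\bar p$. Given $x$, the entry $A_e$ has density $1+\xi_ex_e$ with respect to $\PP_0$. We have $|\xi_e|\le\theta$ and $\theta^2\le s/(n\bar p)$, so for large $n$
\begin{equation}\label{moments}
|\xi_e|<1,\qquad \E_0\xi_e=0,\qquad \E_0\xi_e^2=\delta,\qquad \E_0|\xi_e|^3\le\theta\delta,\qquad\text{with }\theta\to0.
\end{equation}

Let $e_1,e_2,\dots$ be the queries, and let $\cF_j$ be generated by the first $j$ answers. Then $e_j$ is $\cF_{j-1}$-measurable. All processes are frozen once the algorithm halts. Writing $\E_\sigma$ for the average over independent uniform sign vectors, set
\begin{equation*}
L_j(\sigma)=\prod_{i\le j}(1+\xi_{e_i}\sigma_{e_i}),\qquad Z_j=\E_\sigma L_j(\sigma),\qquad \mu_j(\sigma)=\frac{2^{-n}L_j(\sigma)}{Z_j}.
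\end{equation*}
Then $Z_j$ is the density of $\PP$ with respect to $\PP_0$ on $\cF_j$, and $\mu_j$ is the posterior law of $x$. Since $\PP(Z_j<1/n)\le1/n$, every $\cF_j$-measurable $X\ge0$ satisfies
\begin{equation}\label{change}
\PP(X>y)\le\frac1n+\frac{n^{K-1}}{y}\,\E_0[Z_j^KX]\qquad (K\ge1,\ y>0).
\end{equation}

For a nonnegative measure $\nu$ on $\{\pm1\}^n$ and $U\subset V$, let $\hat\nu(U)=\int\prod_{v\in U}\sigma_v\,d\nu$. For $0<t\le1$, define
\begin{equation*}
\Phi_t(\nu)=\sum_{U\subset V}t^{|U|}\hat\nu(U)^4=\int\pi_t\,d\nu^{\otimes4},\qquad \pi_t=\prod_{v\in V}(1+t\sigma^1_v\sigma^2_v\sigma^3_v\sigma^4_v).
\end{equation*}
We write $\nu|_\Omega$ for the restriction of $\nu$ to $\Omega$, without normalization, and $R=\langle\sigma^1,\sigma^2\rangle/n$. A deterministic time $j=j(n)$ is called
\begin{itemize}
\item \emph{blind}, if $\E\int R^2\,d\mu_j^{\otimes2}\to0$;
\item \emph{$t$-flat}, if for every $\eta>0$ there are $\cF_j$-measurable sets $\Omega\subset\{\pm1\}^n$ with $\E\mu_j(\Omega)\to1$ and $\PP(\Phi_t(\mu_j|_\Omega)\le e^{\eta n})\to1$.
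\end{itemize}
Weak recovery is impossible at a blind time. Flatness guarantees that it stays impossible for a while.

\begin{proposition}\label{propagate}
For every $t\in(0,1]$ there is $\kappa=\kappa(s,t)>0$ such that, if $j$ is $t$-flat, then $j+\lfloor\kappa n^2\rfloor$ is blind.
\end{proposition}

The proposition rests on the following lemma.

\begin{lemma}\label{fourth}
For every $t\in(0,1]$ there is $\kappa=\kappa(s,t)>0$ with the following property. Let $\nu$ be a nonnegative measure, let $e_1,e_2,\dots$ be at most $\kappa n^2$ distinct adaptive queries, and put $\nu'(\sigma)=\nu(\sigma)\prod_i(1+\xi_{e_i}\sigma_{e_i})$. Then
\begin{equation*}
\E_0\Phi_{t/2}(\nu')\le e^{o(n)}\Phi_t(\nu),
\end{equation*}
where the $o(n)$ term depends on neither $\nu$ nor the algorithm.
\end{lemma}

\begin{proof}
Let $D=3/t^2$, choose $\omega\in(0,1]$ with $108Ds\omega\le1$, and set $\kappa=\omega^4$. We construct predictable weights that turn the fourth moment into a supermartingale.

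Orient each pair when it is queried. Its tail is the endpoint that has appeared in fewer queries so far, with ties broken by index. At most $2\omega^2n$ vertices ever appear in more than $\omega^2n$ queries, and once a vertex has done so, its new outgoing arcs lead only to such vertices. Hence, for large $n$, every out-degree is at most $3\omega^2n+1\le4\omega^2n$.

Among the first $i$ queries, let $\mathrm{out}_i(U)$, $\mathrm{in}_i(U)$ and $m_i(U)$ count those with tail in $U$, with head in $U$, and with both ends in $U$. Define
\begin{equation*}
S_i(U)=\delta\left(\frac{i(|U|+1)}{\omega n}+\frac{\mathrm{out}_i(U)}{\omega}+\omega\,\mathrm{in}_i(U)+\frac{3\omega n\,m_i(U)}{|U|+1}\right)
\end{equation*}
and
\begin{equation*}
w_i(U)=t^{|U|}\exp\big(-6DS_i(U)-5D\theta\delta i\big).
\end{equation*}
These weights are known before the $i$th answer. Because the queries are distinct, adding a vertex to $U$ changes $m_i(U)/(|U|+1)$ by at most $1$. It therefore changes $S_i(U)$ by at most $s(\omega^3+4\omega+\omega+3\omega)\le9s\omega$, and $6DS_i(U)$ by at most $1/2$. Also $6DS_i(\emptyset)\le1/2$. It follows that, for every pair $e$,
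\begin{equation}\label{weights}
w_i(U\triangle e)\le Dw_i(U),\qquad w_i(U)\ge(t/2)^{|U|}e^{-1-5D\theta sn}.
\end{equation}

Fix $i$ and condition on the first $i-1$ answers. Write $U'=U\triangle e_i$, and set
\begin{equation*}
g(U)=\begin{cases}
(|U|+1)/(\omega n)&\text{if } U\cap e_i=\emptyset,\\
\omega n/(|U|-1)&\text{if } e_i\subset U,\\
1/\omega&\text{if $U$ contains only the tail of }e_i,\\
\omega&\text{if $U$ contains only the head of }e_i.
\end{cases}
\end{equation*}
Then $g(U)g(U')=1$. Moreover $\delta g(U)\le S_i(U)-S_{i-1}(U)$, where the second case uses $|U|+1\le3(|U|-1)$.

Let $\nu_i$ be the measure after $i$ queries, and abbreviate $a_U=\hat\nu_{i-1}(U)$. Then $\hat\nu_i(U)=a_U+\xi_{e_i}a_{U'}$. By \eqref{moments} and the inequality $4|ab^3|\le a^4+3b^4$,
\begin{align*}
\E_0\hat\nu_i(U)^4&\le a_U^4+6\delta a_U^2a_{U'}^2+\theta\delta(a_U^4+4a_{U'}^4)\\
&\le a_U^4+3\delta\big(g(U)a_U^4+g(U')a_{U'}^4\big)+\theta\delta(a_U^4+4a_{U'}^4).
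\end{align*}
Multiply by $w_i(U)$ and sum over $U$. In the terms containing $a_{U'}$, use $w_i(U)\le Dw_i(U')$ and reindex. This gives
\begin{equation*}
\E_0\sum_Uw_i(U)\hat\nu_i(U)^4\le\sum_Uw_i(U)\big(1+6D\delta g(U)+5D\theta\delta\big)a_U^4\le\sum_Uw_{i-1}(U)a_U^4.
\end{equation*}
So the weighted sum is a supermartingale that starts at $\Phi_t(\nu)$. Since $\theta\to0$, the second inequality in \eqref{weights} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propagate}]
Take $\kappa$ from Lemma \ref{fourth} and let $j'=j+\lfloor\kappa n^2\rfloor$. Fix $\rho\in(0,1)$, put $\eta=\rho^2t/16$, and let $\Omega$ witness flatness at time $j$ for this $\eta$. Conditionally on $\cF_j$, apply the lemma to $\nu=\mu_j|_\Omega$. The resulting measure is $\nu'=(Z_{j'}/Z_j)\chi$, where $\chi=\mu_{j'}|_\Omega$. The ratio $Z_{j'}/Z_j$ is the conditional density of $\PP$ with respect to $\PP_0$. Hence the conditional form of \eqref{change}, with $K=4$, shows that $\Phi_{t/2}(\chi)\le e^{2\eta n}$ with probability $1-o(1)$.

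On this event, the Cauchy--Schwarz inequality gives, for $|h|\le1/2$,
\begin{align*}
\int e^{hnR-h^2n}d\chi^{\otimes2}&\le\int\prod_v(1+h\sigma_v^1\sigma_v^2)\,d\chi^{\otimes2}=\sum_Uh^{|U|}\hat\chi(U)^2\\
&\le\Phi_{t/2}(\chi)^{1/2}(1+2h^2/t)^{n/2}\le e^{\eta n+h^2n/t}.
\end{align*}
Taking $h=\pm\rho t/4$, we get $\chi^{\otimes2}(|R|\ge\rho)\le2e^{-\rho^2tn/16}$. Finally,
\begin{equation*}
\E\mu_{j'}(\Omega)=\PP(x\in\Omega)=\E\mu_j(\Omega)\to1.
\end{equation*}
Therefore $\limsup\E\int R^2d\mu_{j'}^{\otimes2}\le\rho^2$, and $\rho$ was arbitrary.
\end{proof}

\section{Flatness Below the Threshold}\label{sec3}

Lemma \ref{fourth} halves $t$ at each use, and $\kappa$ shrinks with $t$, so iterating it does not reach the threshold. We now show that the loss can be undone.

Fix $\varepsilon\in(0,1)$. Let $\cB$ be the set of matrices $B=\delta M$, where $M$ is the adjacency matrix of a graph on $V$, such that $\|B\|\le1-\varepsilon$. The rows of such a matrix have Euclidean norm at most $s/\sqrt n$, and $\|B\|_F\le s$.

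\begin{proposition}\label{reset}
There is $t=t(s,\varepsilon)\in(0,1]$ such that, for every algorithm whose query graph always satisfies $\delta M\in\cB$, every blind time is $t$-flat.
\end{proposition}

For sign vectors $\sigma^1,\dots,\sigma^r$, let $\tau^{ab}$ be the entrywise product of $\sigma^a$ and $\sigma^b$, and put
\begin{equation*}
H_B(\sigma^1,\dots,\sigma^r)=\frac12\sum_{a<b}(\tau^{ab})^TB\tau^{ab}.
\end{equation*}
We need two lemmas. The first is a moment computation for a fixed query graph.

\begin{lemma}\label{annealed}
There are $\rho>0$ and $t\in(0,1]$, depending only on $s$ and $\varepsilon$, such that uniformly over $B\in\cB$,
\begin{align}
\E_\sigma\Big[e^{H_B(\sigma^1,\sigma^2)}\,\one\{\|B\tau^{12}\|>\rho\sqrt n/2\}\Big]&\le e^{-tn+O(\sqrt n)},\label{two}\\
\E_\sigma\Big[e^{H_B(\sigma^1,\dots,\sigma^4)}\,\pi_t\,\one\{\max_{a<b}\|B\tau^{ab}\|\le2\rho\sqrt n\}\Big]&\le e^{O(\sqrt n)}.\label{four}
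\end{align}
\end{lemma}

\begin{proof}
In this proof, constants depend only on $s$ and $\varepsilon$, and $g$ denotes a standard Gaussian vector. Let $Q$ be symmetric, with $\|Q\|_F=O(1)$ and largest eigenvalue at most $1-c$ for a constant $c>0$. Its positive part $Q_+$ has trace $O(\sqrt n)$. For a uniform sign vector $\tau$, the bound $\cosh y\le e^{y^2/2}$ gives
\begin{equation}\label{gauss}
\E e^{\tau^TQ\tau/2}\le\E e^{\langle Q_+^{1/2}g,\tau\rangle}\le\E e^{g^TQ_+g/2}=\det(I-Q_+)^{-1/2}=e^{O(\sqrt n)}.
\end{equation}
Applying this to $Q=B+\varepsilon B^2/2$ proves \eqref{two} for every $\rho>0$ and every $t\le\varepsilon\rho^2/16$. It remains to find one $\rho$ for which \eqref{four} holds whenever $t\le\varepsilon/8$.

The function $\pi_t$ is a probability density; write $\E'$ for the corresponding expectation. Under it, each $\tau^{ab}$ is uniform. The vectors $T_v=(\tau_v^{ab})_{a<b}\in\{\pm1\}^6$ are independent and centred. Their covariance is at most $(1+t)I$, because coordinates indexed by disjoint pairs have correlation $t$ and all other distinct coordinates are uncorrelated.

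Write $B=B_0+B_1$, where $B_0=\sum_i\lambda_i\phi_i\phi_i^T$ collects the eigenvalues above $\varepsilon/36$. There are $O(1)$ of these, and the bound on the rows of $B$ gives $\|\phi_i\|_\infty=O(n^{-1/2})$. Let $w=1+\varepsilon/2$, with conjugate exponent $w'\le3/\varepsilon$. The largest eigenvalue of $6w'B_1$ is at most $1/2$. Thus H\"older's inequality over the six pairs, together with \eqref{gauss}, gives $\E'e^{w'H_{B_1}}\le e^{O(\sqrt n)}$. By H\"older's inequality again, it suffices to prove
\begin{equation}\label{lowrank}
\E'\big[e^{wH_{B_0}}\one_{\mathcal E}\big]=O(1),
\end{equation}
where $\mathcal E$ is the event in \eqref{four}.

We have $wH_{B_0}=\|z\|^2/2$, where $z=(\sqrt{w\lambda_i}\langle\phi_i,\tau^{ab}\rangle)_{i,\,a<b}$ has bounded dimension. Since $\tau^TB_0\tau\le36\|B\tau\|^2/\varepsilon$, on $\mathcal E$ we have $\|z\|+1\le C\rho\sqrt n$ for large $n$. Consequently, on $\mathcal E$,
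\begin{equation*}
e^{\|z\|^2/2}\,\PP(\|g\|\le1)=\E_g\big[e^{\langle g,z\rangle}\one\{\|g-z\|\le1\}\big]\le\E_g\big[e^{\langle g,z\rangle}\one\{\|g\|\le C\rho\sqrt n\}\big].
\end{equation*}
Fix $g$ with $\|g\|\le C\rho\sqrt n$. Then $\langle g,z\rangle=\sum_v\langle y_v,T_v\rangle$, where $y_v^{ab}=\sum_ig_i^{ab}\sqrt{w\lambda_i}\,\phi_i(v)$. These vectors satisfy
\begin{equation*}
|\langle y_v,T_v\rangle|\le C'\rho,\qquad \sum_v\|y_v\|^2\le w(1-\varepsilon)\|g\|^2\le(1-\varepsilon/2)\|g\|^2.
\end{equation*}
A centred variable $Y$ with $|Y|\le c$ satisfies $\log\E e^Y\le e^c\,\E Y^2/2$. Hence
\begin{equation*}
\log\E'e^{\langle g,z\rangle}\le\tfrac12e^{C'\rho}(1+\varepsilon/8)(1-\varepsilon/2)\|g\|^2\le\tfrac12(1-\varepsilon/4)\|g\|^2,
\end{equation*}
provided that $\rho$ is a small enough constant. Integrating over $g$ proves \eqref{lowrank}. We take $t=\min\{\varepsilon/8,\varepsilon\rho^2/16\}$.
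\end{proof}

The second lemma transfers such computations to adaptive algorithms. Up to a small error in operator norm, there are only $e^{Cn}$ query graphs. A union bound over them is too expensive for one group of $r$ replicas, but its cost can be shared among many groups.

\begin{lemma}\label{transfer}
Fix $r\ge2$. For $B\in\cB$, let $f_B$ be a nonnegative function of $r$ sign vectors, and set
\begin{equation*}
F_B^\zeta=\max\big\{f_{B'}e^{H_{B'}}:\ B'\in\cB,\ \|B'-B\|\le\zeta\big\}.
\end{equation*}
Suppose that for every $\eta>0$ there is $\zeta>0$ such that $\max_{B\in\cB}\E_\sigma F_B^\zeta\le e^{\eta n}$ for large $n$. Let $j$ be a blind time of an algorithm as in Proposition \ref{reset}, and let $B=\delta M_j$, where $M_j$ records its first $j$ queries. Then for every $\eta>0$ there are $\cF_j$-measurable sets $\Omega$ with
\begin{equation*}
\E\mu_j(\Omega)\to1,\qquad \PP\Big(\int_{\Omega^r}f_B\,d\mu_j^{\otimes r}\le e^{\eta n}\Big)\to1.
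\end{equation*}
\end{lemma}

\begin{proof}
Write $\mu=\mu_j$, and take the $\zeta$ that the hypothesis provides for $\eta/4$. Since its Frobenius norm is at most $s$, every matrix of $\cB$ is within $\zeta/4$, in operator norm, of a matrix of rank at most $16s^2/\zeta^2$ and norm at most $1$. The standard volume bound, applied to the eigenvectors and eigenvalues, shows that $\cB$ has a $\zeta$-net $\mathcal N\subset\cB$ with $|\mathcal N|\le e^{Cn}$, where $C=C(s,\zeta)$. Fix an integer $k\ge4(C+1)/\eta$ and let $K=kr$.

Call two sign vectors $\sigma,y$ \emph{unrelated} if $H_B(\sigma,y)\le n/K^2$. For every $y$, expanding the square and using Cauchy--Schwarz gives
\begin{equation*}
\int H_B(\sigma,y)^2d\mu(\sigma)\le\frac{\delta^2}{4}\sum_{u,v,u',v'}\Big|\int\sigma_u\sigma_v\sigma_{u'}\sigma_{v'}\,d\mu\Big|\le\frac{s^2n^2}{4}\Big(\int R^4d\mu^{\otimes2}\Big)^{1/2}.
\end{equation*}
For a list $Y$ of at most $K$ sign vectors, let $\Omega_Y$ be the set of vectors unrelated to all members of $Y$. By Markov's inequality,
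\begin{equation*}
\max_Y\mu(\Omega_Y^c)\le s^2K^5\Big(\int R^2d\mu^{\otimes2}\Big)^{1/2}.
\end{equation*}
The expectation of the right side tends to zero because $j$ is blind. Let $\Omega$ be a set $\Omega_Y$ that minimizes $\int_{\Omega_Y^r}f_B\,d\mu^{\otimes r}$, and let $I$ be the minimum. It remains to bound $I$.

Split $\sigma^1,\dots,\sigma^K$ into $k$ groups $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_k$ of size $r$. Let $\mathcal U$ be the event that vectors in different groups are unrelated, and define
\begin{equation*}
X=\int\one_{\mathcal U}\prod_{i=1}^kf_B(\boldsymbol\sigma_i)\,d\mu^{\otimes K}.
\end{equation*}
Integrating out the groups one at a time, starting from the last, shows that $X\ge I^k$.

For the upper bound, fix $\sigma^1,\dots,\sigma^K$. By \eqref{moments}, each pair $e$ satisfies
\begin{equation*}
\E_0\prod_{a=1}^K(1+\xi_e\sigma_e^a)\le\exp\Big(\delta\sum_{a<b}\sigma_e^a\sigma_e^b+2^K\theta\delta\Big).
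\end{equation*}
Applying this to the queries in order, each conditionally on the past, we find that
\begin{equation*}
W=\exp\big(-H_B(\sigma^1,\dots,\sigma^K)-2^K\theta sn\big)\prod_{a=1}^KL_j(\sigma^a)
\end{equation*}
satisfies $\E_0W\le1$. On $\mathcal U$, the pairs from different groups contribute at most $n/2$ to $H_B$. For large $n$, also $2^K\theta s\le1/2$. Therefore
\begin{equation*}
Z_j^KX\le e^n\,\E_\sigma\Big[W\prod_{i=1}^kf_B(\boldsymbol\sigma_i)e^{H_B(\boldsymbol\sigma_i)}\Big]\le e^n\sum_{B'\in\mathcal N}\E_\sigma\Big[W\prod_{i=1}^kF_{B'}^\zeta(\boldsymbol\sigma_i)\Big].
\end{equation*}
In the last expression only $W$ depends on the answers. Taking expectations,
\begin{equation*}
\E_0[Z_j^KX]\le e^{n+Cn+k\eta n/4}\le e^{k\eta n/2}.
\end{equation*}
By \eqref{change}, $I^k\le X\le e^{k\eta n}$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reset}]
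Take $\rho$ and $t$ from Lemma \ref{annealed}. Consider the functions of two and of four sign vectors
\begin{equation*}
e^{tn}\,\one\{\|B\tau^{12}\|>\rho\sqrt n\}\qquad\text{and}\qquad \pi_t\,\one\{\max_{a<b}\|B\tau^{ab}\|\le\rho\sqrt n\}.
\end{equation*}
Changing $B$ by $\zeta\le\rho/2$ in operator norm changes each $\|B\tau^{ab}\|$ by at most $\rho\sqrt n/2$, and $H_B$ by at most $3\zeta n$. So \eqref{two} and \eqref{four} verify the hypothesis of Lemma \ref{transfer} for both functions.

Given $\eta>0$, let $\Omega$ be the intersection of the two sets that the lemma provides. Then $\E\mu_j(\Omega)\to1$. Split the integral of $\pi_t$ over $\Omega^4$ according to whether $\max_{a<b}\|B\tau^{ab}\|\le\rho\sqrt n$, and use $\pi_t\le e^{tn}$ where this fails. With probability $1-o(1)$,
\begin{equation*}
\Phi_t(\mu_j|_\Omega)\le e^{\eta n}+6e^{tn}\,(\mu_j|_\Omega)^{\otimes2}\big(\|B\tau^{12}\|>\rho\sqrt n\big)\le7e^{\eta n}.
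\end{equation*}
Since $\eta$ is arbitrary, $j$ is $t$-flat.
\end{proof}

\section{Weak Recovery from a Fixed Sketch}\label{sec4}

We turn to the other side of \eqref{threshold}. No regularity of the query graph is needed.

\begin{proposition}\label{paths}
Let $M=M_n$ be deterministic query graphs with $\delta\|M\|\ge1+\varepsilon$. Then a polynomial-time algorithm that reads only the pairs of $M$ achieves weak recovery.
\end{proposition}

\begin{proof}
Let $B=\delta M$ and $\lambda=\|B\|$, so that $1+\varepsilon\le\lambda\le s$. The entries of $B$ are at most $s/n$ and its rows have norm at most $s/\sqrt n$. Hence
\begin{equation}\label{entries}
(B^k)_{uv}\le s^2\lambda^k/n\qquad(k\ge1).
\end{equation}
Let $\ell$ be the least even integer with $(1+\varepsilon/2)^\ell\ge n$, and put $\Lambda=\lambda^\ell/n$. Define $P_{uv}=\sum_\alpha\xi^\alpha$, where $\alpha$ ranges over the self-avoiding paths of length $\ell$ from $u$ to $v$ in $M$, and $\xi^\alpha=\prod_{e\in\alpha}\xi_e$. Given $x$, the $\xi_e$ are independent, with mean $\delta x_e$ and second moment at most $(1+\theta)\delta$.

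We start with the mean. Each path contributes $\delta^\ell$ to $\E[x_ux_vP_{uv}]$. A nonnegative unit Perron vector $\phi$ of $B$ has $\|\phi\|_\infty\le s/\sqrt n$, so $\langle\one,\phi\rangle\ge\sqrt n/s$. As $\ell$ is even, the walks of length $\ell$ have total weight $\one^TB^\ell\one\ge n\lambda^\ell/s^2$. By \eqref{entries}, those with a repeated vertex have total weight at most $\ell^2s^6\lambda^\ell$. Thus, for large $n$,
\begin{equation}\label{mean}
\frac1{n^2}\sum_{u,v}\E[x_ux_vP_{uv}]\ge\frac{\Lambda}{2s^2}.
\end{equation}

For the second moment, two paths from $u$ to $v$ satisfy
\begin{equation*}
|\E\xi^\alpha\xi^{\alpha'}|\le\delta^\ell\cdot\delta^{|\alpha'\setminus\alpha|}(1+\theta)^{|\alpha'\cap\alpha|}.
\end{equation*}
Fix $\alpha$. The path $\alpha'$ is determined by its detours, the maximal runs of edges outside $\alpha$, and their endpoints lie on $\alpha$. We sum $\delta^{|\alpha'\setminus\alpha|}(1+\theta)^{|\alpha'\cap\alpha|}$ over $\alpha'$, using \eqref{entries} for each detour and the bound $\lambda/(1+\theta)\ge1+\varepsilon/2$.
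\begin{itemize}
\item With no detour, the sum is $(1+\theta)^\ell\le\Lambda$.
\item With one detour, $\alpha'$ shares a prefix and a suffix of $\alpha$, possibly empty. The sum is at most $s^2\Lambda\big(\sum_{i\ge0}(1+\varepsilon/2)^{-i}\big)^2=O(\Lambda)$.
\item With $k\ge2$ detours, there are at most $(\ell+1)^{3k}$ choices of their endpoints and lengths. These cases total at most $\lambda^\ell\sum_{k\ge2}(s^2(\ell+1)^3/n)^k=o(\Lambda)$.
\end{itemize}
Summing over $\alpha$ with \eqref{entries} gives $\E P_{uv}^2\le\sum_{\alpha,\alpha'}|\E\xi^\alpha\xi^{\alpha'}|\le C\Lambda^2$.

To make the computation efficient we use colour coding \cite{ayz}, as in \cite{hs}. Colour $V$ at random with $\ell+1$ colours. Sum only over paths whose vertices have distinct colours, and divide by the probability of this event, which is at least $e^{-\ell-1}$. Dynamic programming computes this unbiased estimate of $P_{uv}$ in time $2^\ell n^{O(1)}$, and its second moment is at most $e^{2\ell+2}C\Lambda^2$. The average $\tilde P$ over $\lceil e^{2\ell+2}\rceil=n^{O(1)}$ independent colourings satisfies \eqref{mean} and $\E\tilde P_{uv}^2\le2C\Lambda^2$.

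Finally, choose $v$ uniformly at random and let $\hat x_u$ be the truncation of $\tilde P_{uv}/(T\Lambda)$ to $[-1,1]$, where $T=8Cs^2$. Truncation moves a number $y$ by at most $y^2$, so
\begin{equation*}
\frac{\E|\langle\hat x,x\rangle|}{n}\ge\frac{\E[x_v\langle\hat x,x\rangle]}{n}\ge\frac1{2s^2T}-\frac{2C}{T^2}=\frac1{4s^2T}.\qedhere
\end{equation*}
\end{proof}

\section{Main theorem}\label{sec5}

The three propositions together determine the threshold.

\begin{theorem}[Main result]\label{main}
Assume \eqref{regime}, and fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item (I) For every adaptive algorithm, with query graph $M$ and output $\hat x$, and every $\eta>0$,
\begin{equation*}
\PP\Big(\|M\|\le(1-\varepsilon)\frac ns\ \text{ and }\ |\langle\hat x,x\rangle|\ge\eta n\Big)\to0.
\end{equation*}
\item (II) For every deterministic sequence of query graphs with $\|M\|\ge(1+\varepsilon)n/s$, weak recovery is achievable in polynomial time.
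\end{itemize}
In particular, suppose that the query graph must belong to an arbitrary family $\mathcal M_n$, and that $\frac sn\max_{M\in\mathcal M_n}\|M\|\to\lambda$. If $\lambda<1$, no adaptive algorithm achieves weak recovery. If $\lambda>1$, a non-adaptive one does.
\end{theorem}

\begin{proof}
Part (II) is Proposition \ref{paths}. For part (I), fix the random choices of the algorithm so as to maximize the displayed probability. Make it halt before any query that would raise $\|M\|$ above $(1-\varepsilon)n/s$. Adding edges cannot decrease $\|M\|$, so this changes nothing on the displayed event. We may therefore assume that the algorithm is deterministic and that $\delta M\in\cB$ always.

Take $t=t(s,\varepsilon)$ from Proposition \ref{reset}, and then $\kappa=\kappa(s,t)$ from Proposition \ref{propagate}. Time $0$ is blind, since $\int R^2d\mu_0^{\otimes2}=1/n$. If time $j$ is blind, then it is $t$-flat, and so $j+\lfloor\kappa n^2\rfloor$ is blind. After $\lceil1/\kappa\rceil$ steps, a number independent of $n$, we reach a blind time $j\ge\binom n2$. By then the algorithm has halted. With $\Sigma=\E[xx^T\mid\cF_j]$,
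\begin{equation*}
\frac{\E\langle\hat x,x\rangle^2}{n^2}=\frac{\E\,\hat x^T\Sigma\hat x}{n^2}\le\frac{\E\|\Sigma\|_F}{n}=\E\Big(\int R^2d\mu_j^{\otimes2}\Big)^{1/2}\to0.\qedhere
\end{equation*}
\end{proof}

We now return to the comparison with uniform subsampling. Below, a threshold is a value under which no adaptive algorithm achieves weak recovery, and over which weak recovery is achievable.

\begin{corollary}[Optimality of subsampling]
Assume \eqref{regime} with $s>1$.
\begin{itemize}
\item (I) With a budget of $b\binom n2$ pairs, the threshold is $b=1/s^2$. It is attained by reading a uniformly sampled induced subgraph.
\item (II) With a budget of $\gamma n$ complete neighbour lists, the threshold is $\gamma=\gamma_*(s)$. It is attained by reading the lists of uniformly sampled vertices.
\item (III) There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1/2]$ and $\eta>0$, put $N=n/s$, and let an adaptive algorithm query at most $(1+\varepsilon)N^2/2$ pairs. With probability $1-o(1)$, either $|\langle\hat x,x\rangle|<\eta n$, or its query graph differs in at most $C\varepsilon N^2$ pairs from the complete graph on some subset of $V$.
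\end{itemize}
\end{corollary}

\begin{proof}
(I) We have $\|M\|\le\|M\|_F\le\sqrt b\,n$. The complete graph on $\lfloor\sqrt b\,n\rfloor$ vertices respects the budget and has norm $\sqrt b\,n-O(1)$.

(II) The query graph consists of the pairs that meet a set of at most $\gamma n$ vertices. When the budget is used in full, $\|M\|/n$ converges to the top eigenvalue of
\begin{equation*}
\begin{pmatrix}\gamma&1-\gamma\\ \gamma&0\end{pmatrix},\qquad\text{which is}\qquad\frac{\gamma+\sqrt{4\gamma-3\gamma^2}}2.
\end{equation*}
This is increasing on $[0,1]$ and equals $1/s$ at $\gamma_*(s)$.

(III) By Theorem \ref{main}, it suffices to treat a graph with $\|M\|\ge(1-\varepsilon)N$ and $\|M\|_F^2\le(1+\varepsilon)N^2$. Let $f\ge0$ be a Perron vector with $\|f\|^2=\|M\|$. Then $\|M-ff^T\|_F^2\le3\varepsilon N^2$. Put $\psi(y)=\min\{1,|y|\}$. The distance from $a>0$ to $\{0,1\}$ is comparable to $a\,\psi(\log a)$, so, summing over the support of $f$,
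\begin{equation*}
\sum_{u,v}f_u^2f_v^2\,\psi(\log f_u+\log f_v)^2=O(\varepsilon N^2).
\end{equation*}
Apply $\psi(y)\le\psi(y+y')+\psi(y+y'')+\psi(y'+y'')$ to $\log f_u,\log f_v,\log f_w$. Squaring and summing with weights $f_u^2f_v^2f_w^2$ gives $\sum_uf_u^2\psi(\log f_u)^2=O(\varepsilon N)$. Hence the set $S=\{u:f_u\ge1/2\}$ satisfies $\|f-\one_S\|^2=O(\varepsilon N)$, and therefore $\|M-\one_S\one_S^T\|_F^2=O(\varepsilon N^2)$.
\end{proof}

We close with the scope of the result. The proofs use the model only through the density $1+\xi_ex_e$ and the conditions \eqref{moments}. They apply equally to other weak measurements of $x_ux_v$, such as $\mathbb Z_2$ synchronization in which each sign is reported correctly with probability $(1+\sqrt{s/n})/2$.

The assumption that the degree diverges cannot be dropped. Take $q=0$ and $p=2d/n$ with $d>1$ fixed. For every small $\gamma>0$, with probability bounded away from zero, a breadth-first search finds $\gamma n$ vertices of one community after reading at most $\gamma n$ neighbour lists. This achieves weak recovery with $\|M\|\le\sqrt{2\gamma}\,n$. We have not treated more than two communities, or the problem of testing the block model against $\PP_0$.

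\end{document}
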